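\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\enp}{\hfill\rule{2.2mm}{2.6mm}\medskip}
\newcommand{\Topt}{T^{\rm opt}}

\begin{document}

\title{Offline Broadcast Scheduling with Harvested Energy:
A Counterexample and a Short Proof of a Corrected Optimality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy harvesting transmitter must deliver data to two receivers in minimum
time, with all arrivals known in advance. Erkal, Ozcelik and Uysal-Biyikoglu
(arXiv:1111.6502) state that if the weaker user's data are all present at the
start, then the optimal schedule is unique and their two-epoch descent
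algorithm, DuOpt, returns it. The second statement is false: we give a
three-epoch counterexample on the AWGN broadcast channel. We then prove the
following for arbitrary arrivals and any smooth, strictly convex power
function. There is at most one optimal schedule. A schedule returned by DuOpt
is optimal if each epoch, apart from the first and the last, serves every user
for which data has arrived. Finally, if power grows superlinearly with rate, a
variant of DuOpt that lengthens its pairs into suitable blocks converges to the
optimum from every feasible start. One splitting lemma replaces the original
case analysis.
\end{abstract}

\section{Introduction}

Slow transmission saves energy, and offline packet scheduling asks how to make
the best use of this fact when arrival times are known~\cite{UPE02,UE04}. Yang
and Ulukus~\cite{YU12} posed the version in which energy also arrives over time
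and the completion time is to be minimized. For a broadcast channel (BC) with
all data present at the start, this version was solved in~\cite{AUE11,YOU10}.
The solution in~\cite{AUE11} adapts the FlowRight algorithm of~\cite{UE04},
which repeatedly optimizes two consecutive inter-arrival epochs.

Erkal, Ozcelik and Uysal-Biyikoglu~\cite{EOU11} let data arrive during
transmission as well, and extend FlowRight to an algorithm called DuOpt. Their
main results assume the \emph{weaker user full buffer condition} (WUFBC), which
says that all of the weaker user's data are present at time zero. Their
Theorem~1 states that the optimal schedule is unique. Their Theorem~3 states
that DuOpt, started from any feasible schedule, returns it. Both proofs compare
two schedules from the first epoch in which they differ, through nested cases
that rest on lemmas about when powers and rates can rise. A journal version
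appeared as~\cite{EOU13}; our numbering and our counterexample refer to the
text of~\cite{EOU11}.

\emph{Theorem~3 of~\cite{EOU11} is false as stated}, so it cannot be proved at
full strength. The contributions of this paper are: (1) a counterexample that
satisfies WUFBC and can be checked by hand; (2) a short proof that the output
of DuOpt is optimal provided that each of its interior epochs serves every user
for which data has arrived; and (3) a version of DuOpt with longer blocks, which
converges to the optimum without this proviso when power is superlinear in
rate. We also prove uniqueness. The positive results assume a smooth, strictly
convex power function. They do not use WUFBC, any monotonicity of the optimal
schedule, or any distinction between the two users.

Several ingredients are known. Power is written as a function of the rate pair
in~\cite{UE04,AUE11}. Trading time for energy, and deducing uniqueness from
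convexity, is the argument given for a single-user fading channel
in~\cite[Lemma~2]{OUU12}, which follows Erkal's M.Sc.\ thesis. The abstract
of~\cite{EOU13} also announces uniqueness without mentioning WUFBC, and we claim
no novelty for it. Feasible directions and the subsequence argument in the
Appendix are standard tools~\cite{Zo60,Za69}. The step that shortens the
optimality proof is Lemma~\ref{lem:split}, which is similar in spirit to
decomposing a network flow into cycles.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:structure}
characterizes optimal schedules, Section~\ref{sec:unique} proves uniqueness,
and Section~\ref{sec:duopt} treats the two algorithms. The counterexample is in
Section~\ref{sec:example}.

\section{System Model}
\label{sec:model}

Energy and data arrive at times $0=t_0<t_1<\cdots$, finitely many in any
bounded interval. The clock starts at the first data arrival. \emph{Epoch} $i$
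is the interval $(t_{i-1},t_i]$; it is unbounded if $t_{i-1}$ is the last
arrival. Let $E_i$ and $B_i=(B_i^{(1)},B_i^{(2)})$ be the cumulative energy and
data that have arrived by the start of epoch $i$, and let $B$ be the total data
to be sent. User 1 is the stronger user.

Let $p(r)\ge0$ be the power needed for the rate pair $r=(r^{(1)},r^{(2)})\ge0$.
On the AWGN BC with gains $s_1>s_2$ and noise variance $\sigma^2$,
\begin{equation}
p(r)=\frac{\sigma^2}{s_1}\bigl(4^{r^{(1)}}-1\bigr)4^{r^{(2)}}
+\frac{\sigma^2}{s_2}\bigl(4^{r^{(2)}}-1\bigr).
\label{eq:awgn}
\end{equation}
Throughout the paper we assume that
\begin{center}
$p$ is continuously differentiable and strictly convex, and $p(0)=0$.
\end{center}

This covers the rate regions of~\cite{EOU11}. There the weaker user's rate
$h_2(P,r^{(1)})$ at power $P$ has zero mixed derivative, so it equals
$f(P)-g(r^{(1)})$ with $f(0)=g(0)=0$. By the other assumptions
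of~\cite{EOU11}, $f$ and $g$ are increasing, $f$ is concave and $g$ is convex.
We read these properties strictly.\footnote{Strictness is implicit
in~\cite{EOU11}. If $s_1=s_2$, the non-strict properties hold, but only the sum
rate matters and uniqueness fails.} Then $p(r)=f^{-1}(r^{(2)}+g(r^{(1)}))$ is
strictly convex: use $g$ on segments along which $r^{(1)}$ varies, and $f^{-1}$
on the others.\footnote{If $f$ is bounded, $p$ is finite only on a relatively
open convex set and tends to infinity at its edge. This does not affect the
proofs, which involve only schedules of bounded energy.} We call $p$
\emph{superlinear} if $p(r)/|r|\to\infty$ as $|r|\to\infty$, as
in~\eqref{eq:awgn}. This is assumed only where stated.

By Jensen's inequality, varying the rates within an epoch wastes energy. A
\emph{schedule} with deadline $T\in(t_{k-1},t_k]$ is therefore a list
$b_1,\dots,b_k\in\mathbb R_+^2$ of the bits sent in each epoch. Epoch $i$ has
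duration $\xi_i=\min(t_i,T)-t_{i-1}$, rate pair $r_i=b_i/\xi_i$ and energy
$e_i=\xi_i\,p(r_i)$.

\begin{problem}
\label{pr:main}
Minimize $T$ subject to
\[
\sum_{j\le i}e_j\le E_i,\qquad \sum_{j\le i}b_j\le B_i\quad(1\le i\le k),
\qquad \sum_{j\le k}b_j=B .
\]
\end{problem}

We assume that a feasible schedule exists, and write $\Topt$ for the infimum of
the feasible deadlines. A constraint is \emph{active} if it holds with
equality. The first lemma turns time into energy.

\begin{lemma}
\label{lem:time}
Let $T\in(t_{k-1},t_k]$. Then $T>\Topt$ if and only if some feasible schedule
with deadline $T$ uses less energy than $E_k$.
\end{lemma}

\pf If energy is left over, the last epoch can be shortened slightly.
Conversely, take a feasible schedule with a deadline below $T$, and spread the
bits of its last nonempty epoch $l$ evenly over $(t_{l-1},T]$. This respects
causality, since bits and energy are only postponed. It also saves energy,
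since $\tau p(b_l/\tau)$ is strictly decreasing in $\tau$. \enp

\section{Structure of an Optimal Policy}
\label{sec:structure}

Fix a feasible schedule $S$. A \emph{block} $[a,z]$ consists of the epochs
$a,a+1,\dots,z$. Given changes $d_a,\dots,d_z\in\mathbb R^2$ to the bits of a
block, put
\[
D_i=\sum_{j=a}^i d_j,\qquad L_i=\sum_{j=a}^i\nabla p(r_j)\cdot d_j .
\]
These are the cumulative change in bits and, to first order, in energy.

\begin{definition}
The list $d$ is an \emph{improving direction} on $[a,z]$ if
\begin{enumerate}
\item[(i)] $D_z=0$ and $L_z<0$;
\item[(ii)] $d_i^{(u)}\ge0$ whenever $b_i^{(u)}=0$;
\item[(iii)] for $a\le i<z$, we have $D_i^{(u)}\le0$ if the $i$th data
constraint of user $u$ is active, and $L_i<0$ if the $i$th energy constraint is
active.
\end{enumerate}
A block is \emph{improvable} if it, or a block inside it, carries an improving
direction.
\end{definition}

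The next lemma shows that a block is improvable exactly when rearranging its
bits can save energy. In part (a), a schedule is \emph{near} $S$ if its bits
and durations, up to the end of the block, are close to those of $S$.

\begin{lemma}
\label{lem:dir}
Let $I$ be a block.
\begin{enumerate}
\item[(a)] If $I$ is improvable, there is $\gamma>0$ such that in $S$, and in
every feasible schedule near enough to $S$, a feasible rearrangement of the
bits of $I$ saves energy at least $\gamma$.
\item[(b)] If a feasible schedule $S'\ne S$ has the same deadline, agrees with
$S$ outside $I$, and uses no more energy, then $I$ is improvable.
\end{enumerate}
\end{lemma}

\pf (a) Let $d$ be improving on $[a,z]\subseteq I$, and add $\epsilon d$ to the
bits of $S$. The energy used up to epoch $i$ changes by
$\epsilon L_i+o(\epsilon)$. Fix $\epsilon>0$ so small that, within $[a,z]$,
positive entries stay positive, inactive constraints stay inactive, and the
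energy change is negative at $z$ and at every active energy constraint. These
finitely many strict inequalities persist, with a uniform margin $\gamma$, when
$\epsilon d$ is added to a nearby feasible schedule instead. The signs in (ii)
and (iii) preserve the other constraints of the block, and later constraints
can only gain slack.

(b) Let $a$ and $z$ be the first and last epochs in which the schedules differ,
and let $d_j=b'_j-b_j$. Convexity gives $\nabla p(r_j)\cdot d_j\le e'_j-e_j$,
with strict inequality for $j=a$. Hence
\[
L_i<\sum_{j\le i}e'_j-\sum_{j\le i}e_j\qquad(a\le i\le z).
\]
The right side is at most zero if $i=z$, or if the $i$th energy constraint of
$S$ is active. The conditions on $d_i$ and $D_i$ hold because $S'$ is feasible.
\enp

\begin{definition}
Epoch $m$ is \emph{shared} if it serves every user for which data has arrived,
that is, if $b_m^{(u)}>0$ whenever $B_m^{(u)}>0$.
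\end{definition}

A shared epoch can absorb a small change of either sign. An improving direction
can therefore be cut there.

\begin{lemma}
\label{lem:split}
If $[a,z]$ is improvable and $m\in[a,z]$ is shared, then $[a,m]$ or $[m,z]$ is
improvable.
\end{lemma}

\pf After shrinking the block, we may assume that $d$ is improving on $[a,z]$
and that $a<m<z$; otherwise there is nothing to prove. Cut $d$ into
\[
d^-=(d_a,\dots,d_{m-1},\,-D_{m-1})\ \text{ on }[a,m],\qquad
d^+=(D_m,\,d_{m+1},\dots,d_z)\ \text{ on }[m,z].
\]
Each piece sums to zero, and its other partial sums are the $D_i$. Both pieces
satisfy (ii) at $m$. Indeed, if $b_m^{(u)}=0$ then $B_m^{(u)}=0$, so (ii) and
(iii) force $d_j^{(u)}=0$ for all $j\le m$.

It remains to check the energy conditions. Put
$\Lambda=L_{m-1}-\nabla p(r_m)\cdot D_{m-1}$. The first-order energy changes of
$d^-$ are $L_a,\dots,L_{m-1},\Lambda$, and those of $d^+$ are
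$L_m-\Lambda,\dots,L_z-\Lambda$. So $d^-$ is improving if $\Lambda<0$, and
$d^+$ is improving if $\Lambda\ge0$. \enp

\begin{corollary}
\label{cor:local}
Let $1=m_0\le m_1\le\dots\le m_q=k$, where the epochs $m_1,\dots,m_{q-1}$ are
shared. Then $S$ is optimal if and only if it spends all of $E_k$ and no block
$[m_{j-1},m_j]$ is improvable.
\end{corollary}

\pf Necessity follows from Lemmas~\ref{lem:time} and~\ref{lem:dir}(a). Suppose
that $S$ spends $E_k$ and is not optimal. Lemma~\ref{lem:time} gives a feasible
schedule with the same deadline and less energy, so $[1,k]$ is improvable by
Lemma~\ref{lem:dir}(b). Now apply Lemma~\ref{lem:split} at
$m_1,\dots,m_{q-1}$ in turn. \enp

\section{Uniqueness of the Optimum Schedule}
\label{sec:unique}

The following contains Theorem~1 of~\cite{EOU11}, where WUFBC is assumed and
existence is taken for granted.

\begin{theorem}
\label{thm:unique}
For arbitrary arrivals there is at most one optimal schedule. If $p$ is
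superlinear, there is exactly one.
\end{theorem}

\pf The average of two distinct optimal schedules is feasible by convexity, and
uses less than $E_k$ by strict convexity. This contradicts
Lemma~\ref{lem:time}.

Now let $p$ be superlinear, and take feasible schedules whose deadlines
decrease to some $T$. Bounded energy carries only $o(1)$ bits in $o(1)$ time,
so the number of bits sent after $T$ tends to zero. Hence $T>0$, and every
limit point of the bit lists is a feasible schedule with deadline $T$. Taking
$T=\Topt$ gives existence. \enp

\section{The DuOpt Algorithm}
\label{sec:duopt}

\subsection*{Local Optimizations}

DuOpt~\cite[Sec.~V]{EOU11} takes a feasible schedule and sweeps repeatedly
through the pairs $(1,2),(2,3),\dots$. A local step rearranges the bits of one
pair, subject to causality. It either minimizes the energy of the pair and
passes the saving on, or uses the energy of the pair to finish it as early as
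possible. A flag chooses between these two kinds of step, and our argument
covers both. We read the algorithm so that the last pair always minimizes time
and may use all the energy not spent before it.

We say that DuOpt \emph{returns} a schedule $S$ of Problem~\ref{pr:main} if the
bits, durations and completion times produced by its successive steps converge
to those of $S$. This includes the case treated in the proof
in~\cite{EOU11}, where the algorithm halts because no step changes $S$.

\subsection*{Optimality of DuOpt when the Interior Epochs Are Shared}

\begin{theorem}
\label{thm:duopt}
For arbitrary arrivals, suppose that DuOpt returns $S$ and that every epoch of
$S$, except possibly the first and the last, is shared. Then $S$ is optimal.
\end{theorem}

\pf Suppose that a pair $(i,i+1)$ is improvable in $S$. By
Lemma~\ref{lem:dir}(a), every late visit to this pair could save a fixed amount
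of energy. By spending the saving in epoch $i+1$, it could instead end that
epoch earlier by a fixed amount. Since epoch $i+1$ is shared or last, this
finishes the pair earlier. Either kind of step would thus change the schedule
by a fixed amount, contrary to convergence. In the same way, if $S$ left energy
unspent, every late visit to the last pair would reduce $T$ by a fixed amount.
Corollary~\ref{cor:local}, with the pairs as blocks, now applies. \enp

\subsection*{A Version with Longer Blocks}

Section~\ref{sec:example} shows that WUFBC cannot replace the hypothesis of
Theorem~\ref{thm:duopt}. Corollary~\ref{cor:local} shows how to change the
algorithm instead. Fix $\eta>0$ and repeat the following iteration.
\begin{enumerate}
\item Mark the first epoch, the last epoch, and every epoch $m$ in which
$r_m^{(u)}\ge\eta$ for each user $u$ with $B_m^{(u)}>0$. The blocks run from
each mark to the next, including both ends. A one-epoch schedule forms a single
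block.
\item From left to right, minimize the energy of each block except the last, by
a feasible rearrangement of its bits.
\item Rearrange the last block to finish as early as possible, using all the
remaining energy.
\end{enumerate}
When every epoch is marked, this is a sweep of DuOpt's own pair steps. When few
are marked the blocks are long, and we make no claim about running time.

\begin{theorem}
\label{thm:block}
Let $p$ be superlinear. For arbitrary arrivals, any $\eta>0$ and any feasible
start, the bit lists and completion times of these iterations converge to those
of the optimal schedule.
\end{theorem}

The proof, given in the Appendix, applies Corollary~\ref{cor:local} to a limit
point.

\section{Numerical Example: DuOpt Can Fail Under WUFBC}
\label{sec:example}

Take the AWGN BC with $\sigma^2=s_1=1$ and $s_2=1/4$. In terms of
$x=4^{r^{(1)}}$ and $y=4^{r^{(2)}}$, equation~\eqref{eq:awgn} gives
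\[
p=(x+3)y-4,\qquad \nabla p(r)=(xy,\;p+4)\ln4 .
\]
Harvests of $1$, $1$ and $32$ units arrive at times $0$, $1$ and $2$. The
weaker user's $\log_45$ bits arrive at time $0$, so WUFBC holds. The stronger
user's $\log_412$ bits arrive at time $1$. A schedule with deadline $3$
delivers all the data when its three values of $x$ multiply to $12$ and its
three values of $y$ multiply to $5$. The following two schedules are therefore
feasible.
\[
\begin{array}{c|ccc|c}
 & (x,y)\text{ in epoch }1 & \text{epoch }2 & \text{epoch }3 &
 \text{powers}\\ \hline
S  & (1,\,5/4) & (2,\,1) & (6,\,4) & 1,\ 1,\ 32\\
S' & (1,\,1)   & (3,\,1) & (4,\,5) & 0,\ 2,\ 31
\end{array}
\]
DuOpt allows any feasible start. We show that it fails even from the natural
starts that spend each harvest within its own epoch, as the initialization of
FlowRight in~\cite{AUE11} does. The schedule $S$ is itself such a start.

\begin{proposition}
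\label{prop:counter}
From every feasible start that spends each harvest within its own epoch, DuOpt
halts at $S$, with $T=3$. However, $\Topt<3$.
\end{proposition}

\pf The schedule $S'$ leaves one unit of energy unspent, so $\Topt<3$ by
Lemma~\ref{lem:time}. To follow the algorithm, suppose that a vector $v\ne0$ of
bits is moved feasibly from the second epoch of a pair to the first. Let
$\Delta_i$ be the resulting change in $e_i$.

\emph{Pair $(1,2)$, whenever both powers equal $1$.} The stronger user has no
data in epoch 1, so $v^{(1)}=0$. The second coordinates of the two gradients
are equal. Strict convexity gives
\[
\Delta_1+\Delta_2>\bigl(\nabla p(r_1)-\nabla p(r_2)\bigr)\cdot v=0 .
\]

\emph{Pair $(2,3)$ of $S$.} Here $v^{(2)}\ge0$, because epoch 2 carries no bits
for the weaker user. Also $\Delta_2\le0$, because the battery is empty just
before time $2$. The gradients are $\nabla p(r_2)=(2,5)\ln4$ and
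$\nabla p(r_3)=(24,36)\ln4$. Hence
\[
\Delta_3>-\nabla p(r_3)\cdot v\ \ge\ -12\,\nabla p(r_2)\cdot v\ \ge\
-12\,\Delta_2 ,
\]
and so $\Delta_2+\Delta_3>-11\Delta_2\ge0$.

In both cases every other arrangement of the pair needs more energy. No
arrangement can finish the pair earlier with the same energy, since stretching
it as in Lemma~\ref{lem:time} would give a saving. The given arrangement is
therefore the unique result of either kind of local step on it.

A start as in the statement agrees with $S$ in epoch 1 and has power $1$ in
epoch 2. The first step leaves it unchanged. The second step minimizes time with
the same bits and energy as the pair $(2,3)$ of $S$, so it produces $S$. No
later step changes $S$. \enp

The error in~\cite{EOU11} lies in its Lemma~3, which implies that the optimal
power can rise only when the battery or the weaker user's queue is empty. The
proof of that lemma moves bits of the weaker user from epoch $i+1$ to epoch
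$i$, but epoch $i+1$ may carry none. Our instance refutes the lemma too. The
optimal schedule has power below $1$ in epoch 1, since otherwise it would agree
with $S$ there and could not beat $S$. It sends at most
$2\log_4(5/4)<\log_45$ bits to the weaker user by time $2$, and then uses power
above $32$. Its first rise in power thus occurs with energy in the battery and
with the weaker user still waiting.

Nor can the pairs be replaced by blocks of any fixed length. Let the stronger
user's data arrive in $N$ installments during $[1,2)$, the first being
$\log_43$ bits at time $1$ (take $N\ge2$). Both $S$ and $S'$ remain feasible.
Any $N+1$ consecutive epochs of $S$ lie within the time interval $[0,2]$ or
$[1,3]$, where no energy can be saved.

\section{Conclusion}

Optimality on two adjacent blocks implies optimality on their union when the
epoch they have in common is shared. For smooth, strictly convex power
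functions, this proves that an output of DuOpt is optimal whenever its interior
epochs are shared. With superlinear power, it also gives a block algorithm that
converges to the optimum for all arrivals. Under WUFBC alone, DuOpt can halt at
a suboptimal schedule. Sharing is only a sufficient condition for pair steps to
succeed. In particular, the counterexample does not affect the result
of~\cite{AUE11} for data that are all present at the start.

\section{Appendix}

\subsection*{Proof of Theorem~\ref{thm:block}}

The completion times decrease to some $T\in(t_{k-1},t_k]$. Late iterates have
$k$ or $k+1$ epochs, so their last block contains epoch $k$. Choose a
subsequence of iterations that have the same blocks $I_1,\dots,I_q$ and along
which, for each $j$, the schedule just before the step on $I_j$ converges to a
limit $S_j$. As in the proof of Theorem~\ref{thm:unique}, the bits sent after
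$T$ vanish in the limit, and each $S_j$ is feasible with deadline $T$. In
particular $B_k=B$. When speaking of the limits, we omit epoch $k+1$ from
$I_q$.

First, $S_q$ spends $E_k$, and $I_q$ is not improvable in $S_q$. Otherwise, by
continuity or by Lemma~\ref{lem:dir}(a), the last block of each late iteration
in the subsequence could be arranged to leave a fixed amount of energy unspent
at the end of epoch $k$. This energy would pay for moving the $o(1)$ bits of
epoch $k+1$ into epoch $k$ and finishing before $T$. That is impossible, since
the step on the last block minimizes time and never goes below $T$.

Next, the energy used does not increase from $S_1$ to $S_q$, so every $S_j$
spends exactly $E_k$. For $j<q$, the savings made on $I_j$ therefore tend to
zero. By Lemma~\ref{lem:dir}(a), $I_j$ is not improvable in $S_j$. By
Lemma~\ref{lem:dir}(b), it follows that $S_{j+1}=S_j$.

Thus all the $S_j$ are a single schedule, which spends $E_k$ and in which no
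$I_j$ is improvable. Its interior marks are shared, because rates of at least
$\eta$ stay positive in the limit. By Corollary~\ref{cor:local} it is optimal,
so $T=\Topt$. Every limit point of the iterates is then an optimal schedule,
and Theorem~\ref{thm:unique} shows that the whole sequence converges. \enp

\end{document}
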